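# The Competition Complexity of Identity-Blind Prophet Secretary

Claude

*Autonomous unpublished manuscript*

## Abstract

In the prophet secretary problem with added competition, an online algorithm sees $k$ independent copies of each of $n$ independent rewards in a random order and selects one. It aims for a $(1-\epsilon)$-fraction of the expected maximum of the original $n$ rewards. Let $L=\ln(1/\epsilon)$. Ezra and Garbuz showed that $\Theta(\sqrt L)$ copies are necessary and sufficient if the algorithm is told which distribution produced each value.

We ask how many copies are needed by an *identity-blind* algorithm, which knows the distributions but sees only the values. In the worst case over all instances, the answer is $(1+o(1))(L/2)^{2/3}$ as $\epsilon\to0$. A rule with two thresholds and one counter attains this rate up to a constant factor.

More generally, suppose that the instance has at most $n\ge2$ rewards and that the algorithm may check the identities of at most $q$ arrivals. We show that the competition complexity is
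$$\Theta\Big(\sqrt L+\min\Big\{L^{2/3},\ \sqrt{nL},\ \frac{L}{\sqrt q},\ \frac{nL}{q}\Big\}\Big),$$
and we determine it up to a factor of $1+o(1)$ whenever it is $\omega(\sqrt L)$. Finally, one bit of identity per arrival, chosen to suit the instance, brings the complexity down to $O(\sqrt{L\ln L})$.

## 1 Introduction

A seller who lacks information about her bidders can often make up for it by attracting more of them. The classic example is due to Bulow and Klemperer [BK96]: with i.i.d. regular values, one extra bidder is worth at least as much as knowing the distribution. The *competition complexity* of a class of mechanisms [EFFTW17] extends this comparison. It measures how much a market must grow before the class matches a benchmark on the original market, or comes within a factor of $1-\epsilon$ of it [FFR18].

Brustle et al. [BCDV22, BCD+24] brought this measure to sequential sales. Ezra and Garbuz [EG24a] studied it under random arrival order, which is the prophet secretary setting of [EHLM17]. Throughout, let $L=\ln(1/\epsilon)$. They proved that algorithms that ignore the history need $\Theta(L/\ln L)$ copies of the instance, whereas general algorithms need only $\Theta(\sqrt L)$. Their general algorithm tracks *who* has already arrived, and lowers its threshold once the remaining bidders are too weak to rely on.

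A seller may know the composition of her market and still be unable, or not permitted, to tell which group a given bidder belongs to. Following Ezra, Feldman and Tang [EFT24], we call an algorithm *identity-blind* if it sees values but not the distributions that produced them. This restriction costs nothing when the values are i.i.d. or the order is known. In random order, it hides exactly the information that the algorithm of [EG24a] uses.

We ask how much competition compensates for not seeing identities. The results of [EG24a] place the answer between $\Omega(\sqrt L)$ and $O(L/\ln L)$, and we know of no better bounds.

### 1.1 Our Contribution

We show that neither bound is tight, and we find both the correct exponent and the leading constant. We also interpolate between identity-blind and general algorithms by allowing $q$ *identity checks*, each of which reveals the distribution behind one arrival. The table lists the results for $\epsilon\to0$. The number of rewards is unrestricted unless stated.

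| Class of algorithms | Competition complexity | Reference |
|---|---|---|
| Single-threshold | $\Theta(L)$ | [EG24a] |
| Time-based threshold; activation-based | $\Theta(L/\ln L)$ | [EG24a] |
| **Identity-blind** | $(1+o(1))(L/2)^{2/3}$ | Cor. 4.1 |
| **Identity-blind, at most $n\ge2$ rewards** | $\Theta(\min\{L^{2/3},\sqrt{nL}\})$ | Thms. 3.1, 4.1 |
| **At most $q$ identity checks** | $\Theta(\sqrt L+\min\{L^{2/3},L/\sqrt q\})$ | Thm. 4.1 |
| **One chosen bit of identity per arrival** | $O(\sqrt{L\ln L})$ | Thm. 5.1 |
| General | $\Theta(\sqrt L)$ | [EG24a] |

Theorem 4.1 treats $n$ and $q$ together. It gives the leading constant whenever the complexity is $\omega(\sqrt L)$. Our lower bounds hold for randomized algorithms that remember the entire history and choose their checks adaptively.

**Implications of our results.** First, past values are only a partial substitute for identities. Remembering them reduces the exponent of $L$ from $1$ to $2/3$, but reaching $1/2$ requires information about identities.

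Second, the cost of hiding identities depends on the size of the original market. It is a factor of $\Theta(\sqrt n)$ in the number of copies until $n$ reaches $L^{1/3}$, and it does not grow further.

Third, when $n$ is unrestricted, $o(L^{2/3})$ checks do not even change the leading constant. To match general algorithms up to a constant factor, $\Theta(L)$ checks are necessary and sufficient.

### 1.2 Our Techniques

As in [CSZ21, BCD+24, EG24a], our upper bounds compare the tail probabilities of the algorithm and the prophet. From [EG24a] we also take the idea of lowering a threshold adaptively, and of giving reward $i$ the weight $-\ln\Pr[V_i\le\tau]$ at a threshold $\tau$. The new difficulty is that an identity-blind algorithm cannot see these weights.

**Counting.** We accept the first value above a high threshold or the $\lceil k/2\rceil$-th value above a low threshold. Suppose that the prophet is below the low threshold with probability $e^{-\ell}$. The rule then selects nothing with probability $e^{-\Omega(k\ell)}$. Its counter is unlikely to expire before time $\Omega(1/\ell)$, and by then a high value has appeared except with probability $e^{-\Omega(k/\ell)}$. This must be at most $e^{-\ell}$, which allows $\ell=\Theta(\sqrt k)$.

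**Hardness.** The hard instance of [EG24a] has a deterministic $1$ and a slightly larger reward that fails with probability $p$. We add Bernoulli *decoys* that produce about $\lambda$ further ones per copy. The idea of hiding a deterministic reward among Bernoulli rewards appears in [EFT24, Theorem 3.1], for adversarial order and a different benchmark.

After $k$ ones, at time about $1/\lambda$, the algorithm cannot rule out that all the deterministic rewards are gone. If it stops, it misses the larger reward with probability about $e^{-k/\lambda}$, which is too often when $p$ is somewhat smaller than this. If it continues, it ends with nothing with probability about $p^ke^{-\lambda k}\approx e^{-k(k/\lambda+\lambda)}$. The choice $\lambda=\sqrt k$ gives $e^{-2k^{3/2}}$. An exchange argument makes this precise, also in the presence of checks.

**The leading constant.** We show that on every instance one of these two options is good enough. If values above the low threshold are scarce, the counter lasts long enough. If they are plentiful, we lower the threshold at a fixed time. The time we must wait is governed by the weight of the top values, and that same weight reduces the probability of selecting nothing.

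### 1.3 Further Related Work

**Competition complexity.** For multi-item auctions, see [EFFTW17, FFR18, BW19]. For online selection, the complexity is $\Theta(\ln L)$ with i.i.d. values [BCDV22] and when the copies arrive in consecutive blocks [BCD+24]. Correlated rewards are treated in [EG24b], and Azar and Biran [AB26] study the minimization version.

**Prophet secretary.** Without added copies, Esfandiari et al. [EHLM17] obtained a competitive ratio of $1-1/e$, and Correa, Saona and Ziliotto [CSZ21] obtained $0.669$. The "blind strategies" of [CSZ21] are time-based thresholds, so they form a small subclass of the identity-blind algorithms. A recent preprint of Singhal [Sin26] determines the optimal ratio with observed identities to be about $0.7226$.

**Hidden identities.** Ezra, Feldman and Tang [EFT24] compare identity-blind algorithms under an unknown adversarial order with the best order-aware online algorithm. For expected value, they prove a tight gap of $1/2$. Ezra and Kantor [EK26] study algorithms that learn an identity only after deciding on the reward. Banerjee, Jiang and Munagala [BJM26] show that remembering earlier identities matters for instance-wise guarantees under unknown orders.

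### 1.4 Organization

Section 2 gives the model and a lemma shared by all our algorithms. Section 3 analyzes the counting rule. Section 4 proves the main theorem, with the algorithm in Section 4.1 and the hardness result in Section 4.2. Section 5 treats one bit of identity.

## 2 Model

**Prophet Secretary with Copies.** An instance is a finite list of independent non-negative rewards $V_i\sim F_i$ with finite means. We also write $F_i$ for the CDF, and we let $\mathrm{OPT}=\max_iV_i$. The algorithm knows the $F_i$ and $k$. It faces independent rewards $V_{i,j}\sim F_i$ for $j\in[k]$, which arrive at independent uniform times $t_{i,j}\in[0,1]$. We call $i$ the *type* of $V_{i,j}$, and we call $(V_{i,j})_i$ the $j$-th *copy*.

The algorithm may accept one reward, at the moment it arrives. We write $\mathrm{ALG}$ for the accepted value, with $\mathrm{ALG}=0$ if nothing is accepted. The *loss* of the algorithm is $1-\mathbb E[\mathrm{ALG}]/\mathbb E[\mathrm{OPT}]$. The sorted arrival times are independent of the order and of the values, so this model is equivalent to the one with a uniformly random permutation.

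**Classes of Algorithms.** All algorithms may be randomized, and they see the time and value of every arrival.

- An **identity-blind** algorithm sees nothing else.
- A **$q$-check** algorithm may also ask for the type of the current reward or of an earlier one, at most $q$ times in every run. Identity-blind algorithms are the case $q=0$.
- A **general** algorithm sees the identity of every arrival.

**Competition Complexity.**

**Definition 2.1.** Let $n\in\{2,3,\dots\}\cup\{\infty\}$ and let $q\ge0$ be an integer. Then $K_{n,q}(\epsilon)$ is the least positive integer $k$ such that every instance with at most $n$ rewards admits a $q$-check algorithm on $k$ copies with loss at most $\epsilon$.

**Simplifying Assumptions and Notation.** In the upper bounds we assume that the $F_i$ have no atoms. To justify this, let $\bar F$ be their average, and replace each observed value $v$ by an independent uniform point $y\in[\bar F(v^-),\bar F(v)]$. This step uses no identities, and the new distributions have no atoms. Almost surely, $v>x$ if and only if $y>\bar F(x)$. Hence the tail inequalities that we prove transfer to the original values.

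We use two non-increasing functions of a threshold $x$:
$$w(x)=-\ln\Pr[\mathrm{OPT}\le x]=-\sum_i\ln F_i(x),\qquad \mu(x)=\sum_i(1-F_i(x)).$$
Thus $\mu(x)$ is the expected number of values above $x$ in one copy. The union bound and the inequality $1-z\le-\ln z$ give
$$\Pr[\mathrm{OPT}>x]=1-e^{-w(x)}\le\mu(x)\le\min\{w(x),n\}.\tag{1}$$

**Probability Tools.**

**Theorem 2.1 (Chernoff bound).** *Let $X$ be a sum of independent $[0,1]$-valued variables, and let $y>\mathbb E[X]$. Then $\Pr[X\ge y]\le\exp(-(y-\mathbb E[X])^2/(2y))$. In particular, if $\mathbb E[X]\le y/2$, then $\Pr[X\ge y]\le e^{-y/8}$.*

A union bound over subsets of $[k]$ gives the following.

**Observation 2.1.** *If $k$ independent events each have probability at most $\pi\le1$, then at least $\alpha k$ of them occur with probability at most $2^k\pi^{\alpha k}$.*

### 2.1 Preliminaries

We use one result from previous work. It extends to all smaller $k$, as stated, because a general algorithm can ignore copies.

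**Theorem 2.2 ([EG24a, Section 5.2]).** *There is a constant $c_0>0$ with the following property. For every sufficiently small $\epsilon$ and every $k\le c_0\sqrt L$, there is an instance with two rewards on which every general algorithm has loss greater than $\epsilon$.*

All our algorithms combine a fixed sequence of thresholds with an emergency rule.

**Definition 2.2.** A *schedule* consists of thresholds $\tau_1\ge\dots\ge\tau_r$, with $r\ge2$ and $\mu(\tau_1)=1/8$, and consecutive intervals $I_1,\dots,I_{r-1}\subseteq[0,1]$ starting at time $0$. Their lengths $d_s$ must satisfy
$$k\,d_s\,\mu(\tau_s)\ge w(\tau_{s+1})+1\qquad\text{for } s=1,\dots,r-1.\tag{2}$$
An algorithm *follows* the schedule if it accepts only values above $\tau_r$ and, while it is running, accepts any value above $\tau_s$ that arrives in $I_s$. It stops *prematurely* if, for some $s$, it accepts during $I_s$ a value that is at most $\tau_s$.

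**Lemma 2.1.** *Suppose that an algorithm follows a schedule, stops prematurely with probability at most $e^{-w(\tau_r)}/8$, and selects nothing with probability at most $\delta$. Then $\Pr[\mathrm{ALG}>x]\ge(1-\delta)\Pr[\mathrm{OPT}>x]$ for every $x\ge0$. In particular, its loss is at most $\delta$.*

*Proof.* The bound on the loss follows by integrating the tail inequality, which we prove in three cases.

**Case 1: $x\ge\tau_1$.** By (2), $d_1\ge8/k$, and so $k\ge8$. Let $T$ be the stopping time, with $T=\infty$ if nothing is selected. Stopping by time $2/k$ requires either a value above $\tau_1$ or a premature stop. Hence
$$\Pr[T\le2/k]\le2\mu(\tau_1)+\tfrac18=\tfrac38.$$
Fix a reward $(i,j)$ and a time $u\le2/k$. Until this reward arrives, the run depends only on the other rewards and on the algorithm's randomness. Therefore
$$\Pr[T\ge u\mid t_{i,j}=u,\ V_{i,j}]=\Pr[T\ge u\mid t_{i,j}>2/k]\ge1-\frac{3/8}{1-2/k}\ge\frac12.$$
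If the reward is reached at time $u$ and exceeds $x$, it is accepted. Summing over these disjoint events and using (1),
$$\Pr[\mathrm{ALG}>x]\ge\sum_{i,j}\frac2k\cdot\frac12\,(1-F_i(x))=\mu(x)\ge\Pr[\mathrm{OPT}>x].$$

**Case 2: $\tau_{s+1}\le x<\tau_s$.** The probability that no value above $\tau_s$ arrives in $I_s$ is
$$\prod_i\big(1-d_s(1-F_i(\tau_s))\big)^k\le e^{-kd_s\mu(\tau_s)}\le e^{-w(\tau_{s+1})-1}.$$
If such a value arrives and there is no premature stop, then $\mathrm{ALG}>\tau_s>x$. Since $w(x)\le w(\tau_{s+1})\le w(\tau_r)$, we get
$$\Pr[\mathrm{ALG}\le x]\le\big(\tfrac1e+\tfrac18\big)e^{-w(x)}\le\Pr[\mathrm{OPT}\le x].$$

**Case 3: $x<\tau_r$.** Every accepted value exceeds $x$, so $\Pr[\mathrm{ALG}>x]\ge1-\delta$. ∎

## 3 Counting Algorithms

We start with a simple identity-blind rule that does not use arrival times. Theorem 4.1 will show that its competition complexity is optimal among identity-blind algorithms, up to a constant factor, for every $n\ge2$.

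**Theorem 3.1.** *Consider an instance with at most $n$ rewards, and let $k\ge576$. Set $\ell=\max\{\sqrt k/8,\ k/(64n)\}$, and choose $\tau_1,\tau_2$ with $\mu(\tau_1)=1/8$ and $w(\tau_2)=\ell$. Accept the first value above $\tau_1$ or the $\lceil k/2\rceil$-th value above $\tau_2$, whichever arrives first. This rule has loss at most $e^{-k\ell/4}$. Consequently,*
$$K_{n,0}(\epsilon)\le\max\Big\{576,\ \big\lceil\min\{(32L)^{2/3},\,16\sqrt{nL}\}\big\rceil\Big\}.$$

*Proof.* We have $3\le\ell\le k/64$ and $\ell\cdot\min\{\ell,n\}\le k/64$. By (1), $w(\tau_1)\le\ln(8/7)<\ell$, so $\tau_1>\tau_2$. The length $d_1=16\ell/k\le1/4$ satisfies (2), and the rule follows the resulting schedule.

A premature stop requires at least $k/2$ values above $\tau_2$ in $I_1$. By (1), the expected number of such values is
$$kd_1\mu(\tau_2)\le16\ell\min\{\ell,n\}\le k/4.$$
By Theorem 2.1, a premature stop has probability at most $e^{-k/16}\le e^{-\ell}/8$.

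If nothing is selected, then fewer than $k/2$ values exceed $\tau_2$. So at least $k/2$ copies contain no such value. By Observation 2.1, this has probability at most $2^ke^{-k\ell/2}\le e^{-k\ell/4}$, where we used $\ell\ge3$. Lemma 2.1 completes the proof. ∎

## 4 Identity-Blind and $q$-Check Algorithms

For $0<\lambda<n$, let $h_n(\lambda)=-n\ln(1-\lambda/n)$, with $h_\infty(\lambda)=\lambda$. For real $k>0$, define
$$\Psi_{n,q}(k)=\min_{0<\lambda<n}\Big\{\frac{k+q}{\lambda}+h_n(\lambda)\Big\}.\tag{3}$$
In particular, $\Psi_{\infty,q}(k)=2\sqrt{k+q}$. Let $\kappa$ be the unique positive solution of $\kappa\,\Psi_{n,q}(\kappa)=L$.

**Theorem 4.1.** *The following hold uniformly over $2\le n\le\infty$ and $q\ge0$.*

*(a) For all sufficiently small $\epsilon$, reading division by zero as $\infty$,*
$$K_{n,q}(\epsilon)=\Theta\Big(\sqrt L+\min\Big\{L^{2/3},\ \sqrt{nL},\ \frac L{\sqrt q},\ \frac{nL}q\Big\}\Big).$$

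*(b) For every $\xi\in(0,1)$ there is a constant $C$ such that $\kappa\ge C\sqrt L$ implies*
$$(1-\xi)\kappa\le K_{n,q}(\epsilon)\le(1+\xi)\kappa.$$

**Corollary 4.1.** *As $\epsilon\to0$:*

1. *If $q=o(L^{2/3})$, and in particular if $q=0$, then $K_{\infty,q}(\epsilon)=(1+o(1))(L/2)^{2/3}$.*
2. *If $q=\omega(L^{2/3})$ and $q=o(L)$, then $K_{\infty,q}(\epsilon)=(1+o(1))\,L/(2\sqrt q)$.*
3. *If $n\to\infty$ and $n=o(L^{1/3})$, then $K_{n,0}(\epsilon)=(1+o(1))\sqrt{nL}$.*

Write $m=k+q$ and $\Psi=\Psi_{n,q}(k)$. Sections 4.1 and 4.2 show that the optimal worst-case loss is $e^{-(1+o(1))k\Psi}$ as $\Psi/k\to0$. Section 4.3 deduces the theorem and the corollary.

**Observation 4.1.** *We have $\max\{2\sqrt m,\ m/n\}\le\Psi\le3\sqrt m+2m/n$. As a function of $k$, $\Psi$ is continuous and non-decreasing, and $\Psi/k$ is non-increasing.*

*Proof.* The lower bounds follow from $h_n(\lambda)\ge\lambda$ and $\lambda<n$. For the upper bound, take $\lambda=\min\{\sqrt m,n/2\}$, for which $h_n(\lambda)\le2\lambda$. The remaining claims hold because $\Psi$ is a minimum of affine functions of $k$ with non-negative coefficients. ∎

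In Sections 4.1 and 4.2, asymptotic notation refers to $\Psi/k\to0$, uniformly in $n$, $q$ and the instance. Observation 4.1 gives $\Psi\ge4k/\Psi$ and $n\ge k/\Psi$. Hence $\Psi$, $k$ and $n$ all tend to infinity in this limit.

### 4.1 $q$-Check Algorithms: Algorithm

**Lemma 4.1.** *For every $\zeta>0$ there is $\rho>0$ such that, if $\Psi\le\rho k$, every instance with at most $n$ rewards admits a $q$-check algorithm with loss at most $e^{-(1-\zeta)k\Psi}$.*

*Proof.* Fix $\eta=\min\{\zeta/17,\,1/20\}$, and set
$$M=\eta^{-3},\qquad W=\eta^{-2}\Psi.$$
We take $\Psi/k$ to be sufficiently small in terms of $\eta$. Choose $\tau_1$ and $\theta$ with $\mu(\tau_1)=1/8$ and $w(\theta)=\Psi$.

In each of three cases, we give an algorithm that follows a schedule with $w(\tau_r)\le W$ and satisfies
$$\Pr[\text{premature stop}]\le2e^{-\eta^2k/2},\qquad\Pr[\text{no selection}]\le2^ke^{-(1-16\eta)k\Psi}.\tag{4}$$
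Since $W=o(k)$, the first bound is at most $e^{-W}/8$. Since $\Psi\to\infty$, the second is at most $e^{-(1-17\eta)k\Psi}$. The lemma then follows from Lemma 2.1.

**Case 1: $\mu(\theta)\le M$.** Accept the first value above $\tau_1$ or the $\lceil\eta k\rceil$-th value above $\theta$. This follows the schedule with thresholds $\tau_1>\theta$ and $d_1=16\Psi/k$.

The expected number of values above $\theta$ in $I_1$ is at most $16\Psi M=o(k)$. So a premature stop has probability at most $e^{-\eta k/8}\le e^{-\eta^2k/2}$. If nothing is selected, at least $(1-\eta)k$ copies have no value above $\theta$. By Observation 2.1, this has probability at most $2^ke^{-(1-\eta)k\Psi}$. This proves (4).

**The schedule for the remaining cases.** Suppose now that $\mu(\theta)>M$. Choose thresholds with
$$\mu(\tau_2)=1-\eta,\qquad\mu(\tau_3)=M,\qquad w(\tau_4)=W.$$
Then $\tau_1>\tau_2>\tau_3>\theta>\tau_4$. Let $a=w(\tau_3)\le\Psi$, and define the lengths by
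$$kd_1=\eta\Psi,\qquad kd_2=a+2\eta\Psi,\qquad kd_3=2\eta\Psi.$$
By (1), $w(\tau_2)\le\ln(1/\eta)$. The three conditions in (2) therefore follow from
$$\frac{\eta\Psi}8\ge\ln\frac1\eta+1,\qquad(1-\eta)(a+2\eta\Psi)\ge a+\eta(1-2\eta)\Psi\ge a+1,\qquad2W\ge W+1,$$
which all hold for large $\Psi$. The schedule ends at time $t=b/k$, where
$$b=a+5\eta\Psi\in[5\eta\Psi,\,2\Psi].$$
In particular, $t=o(1)$.

In both remaining cases, the algorithm accepts any value above $\tau_s$ during $I_s$, and any value above $\tau_4$ after time $t$. The cases differ only in the emergency rule.

**Case 2: $\mu(\theta)>M$ and $b\,\mu(\tau_4)\le(1-3\eta)m$.** Let $w_i=-\ln F_i(\tau_4)$, so that $\sum_iw_i=W$. The algorithm checks the first $q$ rewards whose values exceed $\tau_4$. Every value above $\tau_4$ receives a *charge*. The charge is $w_i$ if the reward was checked and has type $i$, and it is $W$ if the reward was not checked. The emergency rule accepts the value that brings the total charge to at least $(1-\eta)kW$. For $q=0$, this is again a counter.

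To bound the probability of a premature stop, let $X=\sum_{i,j}(w_i/W)\,\mathbf 1[t_{i,j}\le t]$, and let $Z$ be the number of values above $\tau_4$ that arrive by time $t$. The total charge at time $t$ is at most
$$W\big(X+\max\{Z-q,0\}\big).$$
If $X<\eta k$ and $Z<(1-2\eta)m$, then $Z-q<(1-2\eta)k$, and this charge is below $(1-\eta)kW$. We have $\mathbb E[X]=b=o(k)$ and $\mathbb E[Z]=b\,\mu(\tau_4)\le(1-3\eta)m$. By Theorem 2.1,
$$\Pr[\text{premature stop}]\le e^{-\eta k/8}+e^{-\eta^2m/2}\le2e^{-\eta^2k/2}.$$

Next, let $Y=\sum_{i,j}w_i\,\mathbf 1[V_{i,j}>\tau_4]$. The charge of a value of type $i$ is always at least $w_i$. So if nothing is selected, then $Y<(1-\eta)kW$. Since $e^{-w_i}=F_i(\tau_4)$,
$$\mathbb E[e^{-Y}]=\prod_i\Big(F_i(\tau_4)\big(2-F_i(\tau_4)\big)\Big)^k\le e^{-kW+k\mu(\tau_4)}.$$
Moreover, $m\le\Psi^2/4$ and $b\ge5\eta\Psi$ give $\mu(\tau_4)\le m/b\le\Psi/(20\eta)$. By Markov's inequality,
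$$\Pr[\text{no selection}]\le e^{-\eta kW+k\mu(\tau_4)}\le e^{-19k\Psi/(20\eta)}\le e^{-k\Psi}.$$
This proves (4).

**Case 3: $\mu(\theta)>M$ and $b\,\mu(\tau_4)>(1-3\eta)m$.** The emergency rule accepts the $\lceil\eta k\rceil$-th value above $\tau_3$. The expected number of such values by time $t$ is $bM=o(k)$. So a premature stop has probability at most $e^{-\eta k/8}$.

Call a copy *empty* if it has no value above $\tau_3$, and none of its values above $\tau_4$ arrives after time $t$. If nothing is selected, at least $(1-\eta)k$ copies are empty. Let
$$\Delta_i=F_i(\tau_3)-F_i(\tau_4),\qquad\lambda=(1-t)\sum_i\Delta_i=(1-t)(\mu(\tau_4)-M)\in(0,n).$$
A given copy is empty with probability
$$\prod_i\big(F_i(\tau_3)-(1-t)\Delta_i\big)\le e^{-a}\prod_i\big(1-(1-t)\Delta_i\big)\le e^{-a-h_n(\lambda)}.$$
The first inequality uses $F_i(\tau_3)\le1$. The second is the AM–GM inequality for at most $n$ factors, or $1-z\le e^{-z}$ when $n=\infty$.

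Since $m/b\ge k/(2\Psi)\to\infty$ and $t\to0$, the assumption of this case gives $\lambda\ge(1-4\eta)m/b$. Using $\eta\le1/20$ and $b\le2\Psi$,
$$\frac m\lambda\le\frac b{1-4\eta}\le(1+5\eta)b\le a+15\eta\Psi.$$
By (3), it follows that
$$a+h_n(\lambda)\ge a+\Psi-\frac m\lambda\ge(1-15\eta)\Psi.$$
By Observation 2.1, nothing is selected with probability at most $2^ke^{-(1-\eta)(1-15\eta)k\Psi}$. This proves (4) in the last case. ∎

### 4.2 $q$-Check Algorithms: Hardness

**Lemma 4.2.** *For every $\zeta>0$ there is $\rho>0$ such that, if $\Psi\le\rho k$, there is an instance with at most $n$ rewards on which every $q$-check algorithm has loss at least $e^{-(1+\zeta)k\Psi}$.*

*Proof.* If $n>m$, we replace $n$ by $m$. Taking $\lambda=\sqrt m$ in (3) gives, for $m\ge4$,
$$\Psi_{m,q}(k)\le\sqrt m+\frac{m}{\sqrt m-1}\le2\sqrt m+2.$$
So this replacement increases $\Psi$ by at most $2=o(\Psi)$. We may thus assume that $n\le m\le\Psi^2/4$, and hence that $\ln(nk)=o(\Psi)$.

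Let $\lambda$ attain the minimum in (3), and set
$$\beta=\frac\lambda n,\qquad\nu=1+(n-2)\beta,\qquad t=\frac m{k\nu}.$$
Since $\nu\ge(1-1/n)\lambda$ and $m/\lambda\le\Psi$, we have
$$kt\le\frac m\lambda+o(\Psi)\qquad\text{and}\qquad t=o(1).\tag{5}$$
Define
$$p=\frac{(1-t)^k}{3nk},\qquad\gamma=\frac12\Big(\frac{p\,(1-\beta)^n}{en}\Big)^k.$$
The instance consists of the following rewards:

- one *safe* reward, which always equals $1$;
- one *high* reward, which equals $0$ with probability $p$ and $1+\gamma$ otherwise;
- $n-2$ *decoys*, each of which equals $1$ with probability $\beta$ and $0$ otherwise.

We have $\mathbb E[\mathrm{OPT}]=1+\gamma(1-p)\le2$, and every algorithm satisfies
$$\mathbb E[\mathrm{OPT}]-\mathbb E[\mathrm{ALG}]=\gamma\big(\Pr[\mathrm{ALG}\le1]-p\big)+\Pr[\mathrm{ALG}=0].\tag{6}$$
We will show that (6) is at least $\gamma p$.

An *outcome* is the sequence of the $nk$ pairs (type, value) in order of arrival. Permuting the entries of an outcome does not change its probability. The sorted arrival times and the algorithm's randomness are independent of the outcome. By conditioning on them, it suffices to consider algorithms whose run is determined by the outcome.

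Let $G$ be the set of outcomes that contain at least $m$ ones and have no value $1+\gamma$ before the $m$-th one. The *prefix* of such an outcome is its initial segment up to and including the $m$-th one.

We bound $\Pr[G]$ using the unconditioned arrival times. The number $Z$ of ones that arrive by time $t$ is an integer in $[0,nk]$ with mean $kt\nu=m$. Thus $m\le(m-1)+nk\Pr[Z\ge m]$, which gives $\Pr[Z\ge m]\ge1/(nk)$. Independently, with probability $(1-t)^k$ no high reward arrives by time $t$. Therefore
$$\Pr[G]\ge3p.\tag{7}$$

**Case 1: $\Pr[\mathrm{ALG}\le1]\ge2p$.** Then (6) is at least $\gamma p$.

**Case 2: $\Pr[\mathrm{ALG}\le1]<2p$.** Let $B\subseteq G$ be the set of outcomes on which the algorithm rejects the entire prefix. Every value in a prefix is at most $1$, so (7) gives $\Pr[B]\ge p$. Let $B'\subseteq B$ consist of the outcomes whose prefix also contains all $k$ safe rewards. We claim that
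$$\Pr[B']\ge\binom{nk}k^{-1}\Pr[B]\ge\frac p{(en)^k}.\tag{8}$$

Take $\omega\in B$, and suppose that $s$ safe rewards lie outside its prefix. When the algorithm rejects the last entry of the prefix, it has made at most $q$ checks. So at least $m-q=k$ of the ones in the prefix are unchecked at that point. At most $k-s$ of these are safe, and hence at least $s$ are decoys.

Exchange the first $s$ of these decoys, in order, with the $s$ safe rewards outside the prefix. Call the resulting outcome $\omega'$. It has the same probability and the same sequence of values as $\omega$. It also gives the same answers to all the checks made before the prefix is rejected. The algorithm therefore rejects the prefix of $\omega'$, and so $\omega'\in B'$.

Given $\omega'$ and the set of positions of the safe rewards in $\omega$, we can identify the exchanged positions and undo the exchange. Thus each $\omega'$ has at most $\binom{nk}k\le(en)^k$ preimages. This proves (8).

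Whether an outcome lies in $B'$ is determined by its prefix. Conditioned on any such prefix, the remaining rewards are high rewards and decoys, and their values are independent with their original distributions. They are all $0$ with probability at least $p^k(1-\beta)^{nk}$. By (8),
$$\Pr[\mathrm{ALG}=0]\ge\frac p{(en)^k}\,p^k(1-\beta)^{nk}=2\gamma p.$$
So (6) is again at least $\gamma p$.

In both cases the loss is at least $\gamma p/2$. By (5),
$$\ln\frac1p=(1+o(1))kt+\ln(3nk)\le\frac m\lambda+o(\Psi).$$
Consequently,
$$\ln\frac2{\gamma p}=(k+1)\ln\frac1p+k\,h_n(\lambda)+k\ln(en)+\ln4\le(1+o(1))\,k\Psi,$$
which proves the lemma. ∎

### 4.3 Proofs of Theorem 4.1 and Corollary 4.1

An identity-blind algorithm cannot recognize and discard a surplus copy. We therefore do not assume that the optimal loss is monotone in $k$. In this section we write $\Psi(k)$ for $\Psi_{n,q}(k)$.

*Proof of Theorem 4.1(b).* Let $\rho$ be small enough for both Lemmas 4.1 and 4.2 with $\zeta=\xi/4$. If $\kappa\ge C\sqrt L$, then
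$$\frac{\Psi(\kappa)}\kappa=\frac L{\kappa^2}\le C^{-2}.$$
Since $\Psi(\kappa)\ge2\sqrt\kappa$, this implies $\kappa\ge4C^4$. Also $L\ge2\kappa^{3/2}$. So, by taking $C$ large, we may assume that $\kappa$ and $L$ are large, that $C^{-2}\le\rho$, and that $1/(\rho C)\le c_0$.

For the upper bound, let $k=\lceil(1+\xi/2)\kappa\rceil\le(1+\xi)\kappa$. By Observation 4.1, $\Psi(k)\le\rho k$ and
$$(1-\zeta)\,k\Psi(k)\ge(1-\xi/4)(1+\xi/2)L\ge L.$$
By Lemma 4.1, $k$ copies suffice.

For the lower bound, let $k<(1-\xi)\kappa$. If $\Psi(k)\le\rho k$, then $(1+\zeta)k\Psi(k)<L$, and Lemma 4.2 shows that $k$ copies do not suffice. Otherwise,
$$k<\frac{\Psi(k)}\rho\le\frac{\Psi(\kappa)}\rho=\frac L{\rho\kappa}\le c_0\sqrt L,$$
and Theorem 2.2 gives the same conclusion. ∎

*Proof of Theorem 4.1(a).* Let $\hat\kappa=\min\{L^{2/3},\sqrt{nL},L/\sqrt q,nL/q\}$. By Observation 4.1,
$$k\Psi(k)=\Theta\big(\max\{k^{3/2},\ k^2/n,\ k\sqrt q,\ kq/n\}\big),$$
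so $\kappa=\Theta(\hat\kappa)$. By part (b) with $\xi=1/2$, there is a constant $C'$ such that $K_{n,q}(\epsilon)=\Theta(\hat\kappa)$ whenever $\hat\kappa\ge C'\sqrt L$.

Suppose instead that $\hat\kappa<C'\sqrt L$. Theorem 2.2 gives $K_{n,q}(\epsilon)=\Omega(\sqrt L)$. For the matching upper bound, decrease $q$ in unit steps to $0$, and then increase $n$ in unit steps. No step decreases $K_{n,q}(\epsilon)$, and each step at most doubles $\hat\kappa$. Eventually $\hat\kappa=L^{2/3}$, which exceeds $C'\sqrt L$ for small $\epsilon$. Hence some pair along the way has $C'\sqrt L\le\hat\kappa\le2C'\sqrt L$. The competition complexity of that pair is $O(\sqrt L)$, and so is that of the original pair. ∎

*Proof of Corollary 4.1.* In all three regimes, $\kappa=\Theta(\hat\kappa)=\omega(\sqrt L)$, so Theorem 4.1(b) applies. The first two statements follow by solving $2\kappa\sqrt{\kappa+q}=L$, where $q=o(\kappa)$ and $\kappa=o(q)$, respectively.

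In the third regime, $\kappa/n^2\to\infty$. Taking $\lambda=\beta n$ in (3), for a fixed $\beta<1$ arbitrarily close to $1$, shows that $\Psi(\kappa)\le(1+o(1))\kappa/n$. Together with $\Psi(\kappa)\ge\kappa/n$, this gives $\kappa^2=(1+o(1))nL$. ∎

## 5 Algorithms with One Bit of Identity

Identity checks give full information about a few rewards. We now consider one bit of information about every reward. Before the arrivals, the designer *marks* a set of types, which may depend on the instance and on $k$. The algorithm sees the time and value of each arrival, and whether its type is marked.

**Theorem 5.1.** *For every instance and every $k\ge64$, there are a marking and an algorithm with loss at most $\exp(-k^2/(256\ln k))$. Hence $O(\sqrt{L\ln L})$ copies suffice as $\epsilon\to0$.*

*Proof.* Let $\ell=k/64$. Use the schedule with $\mu(\tau_1)=1/8$, $w(\tau_2)=\ell$ and $d_1=1/4$, which satisfies (2). Since $e^{-k/16}\le e^{-\ell}/8$, Lemma 2.1 reduces the theorem to two bounds: a premature stop must have probability at most $e^{-k/16}$, and selecting nothing must have probability at most $e^{-k\ell/(4\ln k)}$.

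**Case 1: $\mu(\tau_2)\ge\ell/4$.** Use threshold $\tau_1$ until time $1/4$, and $\tau_2$ afterwards. There is no premature stop. Nothing is selected with probability at most $e^{-3k\mu(\tau_2)/4}\le e^{-3k\ell/16}$, which suffices because $\ln k\ge4$.

**Case 2: $\mu(\tau_2)<\ell/4$.** Order the weights $w_i=-\ln F_i(\tau_2)$ so that $w_1\ge w_2\ge\cdots$. Their sum is $\ell$. For $w_i\le1$ we have $w_i\le2(1-F_i(\tau_2))$, so these weights sum to less than $\ell/2$. The weights above $1$ therefore sum to more than $\ell/2$, and there are at most $\ell$ of them. Since $\sum_{g\le\ell}1/g\le1+\ln\ell\le\ln k$, some index $g$ satisfies
$$g\,w_g\ge\frac\ell{2\ln k}.$$

Mark the types $1,\dots,g$. Use threshold $\tau_1$ before the $\lceil gk/2\rceil$-th marked arrival, and $\tau_2$ from that arrival on. The expected number of marked arrivals in $I_1$ is $gk/4$. By Theorem 2.1, a premature stop has probability at most $e^{-gk/16}\le e^{-k/16}$.

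For every arrival order, at least $gk/2$ marked rewards face the threshold $\tau_2$. They fail to exceed it independently, each with probability at most $e^{-w_g}$. So nothing is selected with probability at most $e^{-gw_gk/2}\le e^{-k\ell/(4\ln k)}$. ∎

By Theorem 2.2, this bound on the number of copies is optimal up to a factor of $O(\sqrt{\ln L})$. We do not know whether that factor can be removed.
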